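\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Experience Selection for Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective experience replay tries to speed up policy gradient by choosing which stored batches enter each update. For the variance-based rule of Zheng, Xie, Feng and Choy (2026), the guarantee on the average squared gradient after $K$ iterations is at best $\widetilde O(K^{-1/2})$. We determine how far any other selection rule could improve it. With $d$ policy parameters, final step size $\eta$ and a buffer of $2\le B\le1/\eta$ batches, the best worst-case error is
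\[
\frac1{\eta K}+\min\{\eta,\,d\eta^2\}
\]
up to logarithmic factors. Tuning $\eta$ gives $\min\{K^{-1/2},\,d^{1/3}K^{-2/3}\}$. The lower bound holds even for rules that know the model and the future states. The upper bound is attained, under Markovian sampling, by a model-free rule whose only decision is whether to replay the previous batch. Reuse sets fixed in advance cannot improve on $K^{-1/2}$ even when $d=1$. In this range of buffers, selection therefore improves the exponent exactly when $d$ is polynomially smaller than $\sqrt K$, and two batches give the whole improvement.
\end{abstract}

\section{Introduction}

Policy gradient methods learn from noisy gradient estimates, and fresh samples are often expensive. Experience replay offers more samples per update at no sampling cost, but leaves the learner to decide which ones to use. \citet{zheng} propose variance reduction experience replay (VRER). It keeps the last $B$ batches, accepts a batch if its likelihood-ratio gradient estimate has variance at most a fixed multiple of the on-policy variance, and averages the accepted estimates. For step sizes $\eta_k=\eta_1k^{-r}$, their convergence bound is
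\begin{equation}\label{eq:source}
\Err_K:=\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2
=O\Big(\frac1{K^{1-r}}\Big)+O\Big(\frac{B+\log^2K}{K^r}\Big).
\end{equation}
This tends to zero only if $\eta_KB\to0$, and it is never smaller than $K^{-1/2}$, the rate without replay. They suggest selection by mean squared error as a direction for improvement. We ask about all such improvements at once: \emph{if only the selection rule may be changed, how fast can policy gradient with replay converge?}

We make three contributions. First, we prove a lower bound for every rule that puts probability weights on the buffered samples. It covers variance, divergence and mean-squared-error criteria, priorities, and downsampling. Second, we show that reuse sets fixed in advance cannot beat $K^{-1/2}$ when $\eta_KB\le1$, even with one parameter. Third, we construct a rule that matches the first lower bound up to logarithms whenever $B\ge2$ and $\eta_KB\le1$. For fixed $d$ and $r=1/3$, it gives $\widetilde O(K^{-2/3})$ with the estimator, update and assumptions of VRER unchanged.

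This rule never averages more than two batches, so its gain does not come from more accurate individual gradients. It chooses the replayed batches so that the errors of different iterations cancel.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:rule} constructs the rule, and Section~\ref{sec:rate} gives its rate and the resulting minimax theorem. The proofs are in the appendices.

\section{Related Works}\label{sec:related}

Selective replay includes prioritization by temporal-difference error \citep{schaul} and VRER. For reuse without selection, \citet{lin} give an asymptotic analysis of natural policy gradient. \citet{montenegro} reach squared gradient norm $\epsilon$ with $\widetilde O(1/\epsilon)$ trajectories. They use a new trajectory-level estimator, a covering argument over the parameters, and a memory of $\widetilde O(1/\epsilon)$ trajectories. \citet{nakul} design replay schedules for variational inequalities with Markovian data. To our knowledge, no earlier result identifies the best rate over all selection rules for policy gradient.

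The rate $K^{-2/3}$ is attainable in every dimension if the policy is moved along a recursive variance-reduced estimate \citep{cutkosky,xu,yuan}. Such estimates subtract gradients, which a selection rule cannot do. Lower bounds are known for plain stochastic gradient descent \citep{drori}, for stochastic oracles \citep{arjevani,paczolay}, and for policy optimization under gradient domination \citep{cesani}. Our first lower bound is not caused by a lack of information, since the rule may know the model. That viewpoint is shared with iterative machine teaching \citep{liu}.

The closest ideas to our construction come from discrepancy theory. Small online choices can keep a random sum far below its usual size \citep{dwivedi,aru,smirnov}. \citet{lu} use vector balancing to reorder a fixed data set across passes of stochastic gradient descent, and \citet{immorlica} choose retained subsets to track a target. We borrow the linear feedback of the self-balancing walk \citep{alweiss} and the recursive momentum estimator \citep{cutkosky,yuan}. The added difficulties here are that the data are Markovian, their mean is unknown and moving, and their law depends on the earlier balancing decisions.

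\section{Problem Description}\label{sec:problem}

\textbf{Notation}: Norms are Euclidean for vectors and spectral for matrices. The function $\clip$ projects onto $[-\frac12,\frac12]$. Let
\[
\psi_d(x)=\min\{d,x\}/x^2,\qquad\text{so that}\quad\psi_d(1/\eta)=\min\{\eta,d\eta^2\}.
\]
This function is decreasing, and $\psi_d(ax)\ge\psi_d(x)/a^2$ for $a\ge1$.

\subsection{Markov Decision Process}

Consider a Markov decision process with initial state $s_1$, discount factor $\gamma\in(0,1)$, and policies $\pi_\theta$, $\theta\in\mathbb R^d$, with positive densities. Let $J(\theta)$ be $1-\gamma$ times the expected discounted return, and let $A^{\pi_\theta}$ be the advantage function. Then $\nabla J(\theta)$ is the mean of
\[
g(s,a|\theta)=A^{\pi_\theta}(s,a)\nabla\log\pi_\theta(a|s)
\]
under the normalized discounted occupancy measure.

As in the convergence analysis of \citet{zheng}, $g$ can be evaluated exactly and the data come from the restart chain. At each transition, an independent coin resets the state to $s_1$ with probability $1-\gamma$. The learner sees this coin. Under a fixed policy, the chain is uniformly ergodic and its stationary law is the occupancy measure. Batch $k$ consists of the next $n$ state--action pairs $x^{(k,1)},\dots,x^{(k,n)}$, generated under $\pi_{\theta_k}$.

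\subsection{Policy Gradient with Selective Replay}

The buffer at iteration $k$ holds the batches $i\ge1$ with $k-B<i\le k$. Fix $U_f\in[1,\infty]$ and put $f_{i,k}(s,a)=\min\{\pi_{\theta_k}(a|s)/\pi_{\theta_i}(a|s),U_f\}$. This covers both the plain and the clipped likelihood ratio. Starting from $\theta_1=0$, the update is
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\eta_k\sum_{i,j}w_{k,i,j}\,f_{i,k}(x^{(i,j)})\,g(x^{(i,j)}|\theta_k),
\qquad w_{k,i,j}\ge0,\quad\sum_{i,j}w_{k,i,j}=1,
\end{equation}
where the sums run over the buffered samples. We take $\eta_k=\eta_1k^{-r}$ with $\eta_1\in(0,1]$ and $r\in[0,1)$, and write $\eta=\eta_K$. We distinguish three kinds of selection rule.
\begin{itemize}
\item An \emph{arbitrary} rule chooses the weights in any way. In our lower-bound instances the states do not depend on the actions, and the rule may see all of them in advance.
\item A \emph{predetermined} rule uses nonrandom weights, which may depend on the model.
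\item An \emph{online} rule, like VRER, puts equal weight on the batches of a reuse set $\mathcal U_k\ni k$. It computes $\mathcal U_k$ from the data seen so far, evaluations of $\pi$ and $g$ on those data, and private randomness.
\end{itemize}

\subsection{Regularity Conditions}

Fix $U_r,U_\Theta,L_\Theta\ge1$. Let $\mathcal M_d$ be the class of problems with $d$ parameters that satisfy the following condition.
\begin{enumerate}
\item[\textbf{A.1}] Rewards are bounded by $U_r$ in absolute value. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $U_\Theta$ and is $L_\Theta$-Lipschitz in $\theta$.
\end{enumerate}
The other assumptions of \citet{zheng}, Lipschitz continuity of the policy in total variation and uniform ergodicity, follow from the bounded score and the restarts. We use the following standard consequences of A.1 \citep[Section 3.3 and Appendix C.3]{zheng}. There are constants $M,L,L_g$, depending only on $\gamma,U_r,U_\Theta,L_\Theta$, such that
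\begin{equation}\label{eq:regular}
|J|\le U_r,\qquad\|g\|\le M,\qquad\nabla J\text{ is $L$-Lipschitz},\qquad g(x|\cdot)\text{ is $L_g$-Lipschitz}.
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $\gamma,n,r,U_r,U_\Theta,L_\Theta$. In particular, they do not depend on $d,B,K$ or $\eta_1$.

\section{Lower Bounds for Experience Selection}\label{sec:lower}

\subsection{Arbitrary Rules}

No rule can replay a state that is absent from its buffer. Suppose that each of many rare states supports one parameter, which decays in about $1/\eta$ iterations when the state is not replayed. A state with probability of order $1/(B+1/\eta)$ is often absent for that long. Adding up the errors of these parameters gives the following bound, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Limit of Selection]\label{thm:lower}
For all $d,B,K\ge1$ and every step-size schedule as above, there is a problem in $\mathcal M_d$ on which every arbitrary rule satisfies
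\[
\Err_K\ge c\,\min\Big\{1,\ \frac1{\eta K}+\psi_d\Big(B+\frac1\eta\Big)\Big\}.
\]
\end{theorem}

For example, suppose that $\epsilon$ is small and $d\ge1/\epsilon$. A guarantee $\Err_K\le\epsilon$ then requires either $K\ge c/\epsilon^2$ iterations, as without replay, or a buffer of $B\ge c/\epsilon$ batches.

\begin{remark}[Retention]\label{rem:retention}
If $d\ge C(B+1/\eta)$, Theorem~\ref{thm:lower} also holds when the rule decides which $B$ batches the buffer retains.
\end{remark}

\subsection{Predetermined Rules}

The noise that a sample leaves in the parameters is proportional to its total weight over all iterations; see also \citet{fan}. If the weights are fixed in advance, these contributions cannot cancel.

\begin{proposition}\label{prop:fixed}
Let $B\le1/\eta\le K$. For every $d\ge1$, there is a problem in $\mathcal M_d$ on which every predetermined rule satisfies $\Err_K\ge c\,(1/(\eta K)+\eta)\ge cK^{-1/2}$.
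\end{proposition}

The proof is in Appendix~\ref{app:fixed}. Thus the best exponent in \eqref{eq:source} cannot be improved for reuse sets fixed in advance.

\section{Balanced Replay for Policy Optimization}\label{sec:rule}

The rule works in stages $k\in[T,2T)$, $T=1,2,4,\dots$. In stage $T$, let $H$ be the least integer $H\ge2$ with $\gamma^H\le(2T)^{-2}$, and set
\begin{equation}\label{eq:parameters}
\Lambda=H^{C_1},\qquad m=\lfloor H^{-C_0}/\eta_T\rfloor,\qquad h=m\eta_T\le H^{-C_0}.
\end{equation}
Here $C_1$ and then $C_0$ are sufficiently large constants. If $m=0$ or $m>T$, the stage uses no replay. For the rest of this section, assume $1\le m\le T$.

A \emph{cycle} starts at each batch whose first state results from a restart, and lasts until the next such batch. Cycle lengths, counted in batches, are independent and geometric. A \emph{unit} consists of two consecutive cycles. Let $Q_\theta$ be the law of a unit under the fixed policy $\pi_\theta$, conditioned on both lengths being at most $H$. Its mean length $\bar\ell$ depends only on $\gamma$ and $H$. Define
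\[
G_k(\theta)=\frac1n\sum_{j=1}^ng(x^{(k,j)}|\theta),\qquad
F(\theta)=\frac1{\bar\ell}\,\E_{Q_\theta}\sum_{k\in\text{unit}}G_k(\theta).
\]
Up to a negligible truncation error, $F$ equals $\nabla J$.

\subsection{Selection Rule for a Frozen Policy}

First suppose that the policy is fixed, and write $G_k=G_k(\theta)$. Put $D_k=(G_{k-1}-G_k)/4$, with $D_k=0$ for the very first batch. Encode the decision by a sign $z_k$, where $z_k=1$ means replay. The update direction is then
\[
y_k=G_k+(1+z_k)D_k=
\begin{cases}G_k,&z_k=-1,\\ (G_{k-1}+G_k)/2,&z_k=1.\end{cases}
\]
The next procedure keeps the average of the $y_k$ close to a target $v$. The vector $S$ records the imbalance that fractional signs $p_k$ would leave, and $R$ records the error from rounding them.

\medskip\noindent\textbf{Algorithm 1: \textsc{Balance}$(v)$.} Start with $S=R=0$. For each batch $k$:
\begin{enumerate}
\item Set $p_k=-\clip(\ip S{D_k}/\Lambda)$, except that $p_k=0$ on the first batch of a unit. Set $q_k=-\clip(\ip R{D_k}/\Lambda)$.
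\item Draw $z_k\in\{-1,1\}$ with mean $p_k+q_k$, and set $R\leftarrow R+(z_k-p_k)D_k$.
\item If the unit ends here, set $S\leftarrow S+\sum_{i\in\text{unit}}(G_i-v+p_iD_i)$.
\end{enumerate}

We write $a\lesssim b$ for $a\le H^Cb$, where $C$ may depend on $C_1$ but not on $C_0$.

\begin{lemma}[Noise Cancellation]\label{lem:balance}
Run \textsc{Balance}$(v)$ on independent units with law $Q_\theta$. Let $V_j$ be the sum of $y_k-F(\theta)$ over the first $j$ units. For all $j\le m$,
\[
\E\|V_j\|^2\lesssim\min\{d,m\}+m^2\|v-F(\theta)\|^2.
\]
\end{lemma}

Without selection, the first term would be $m$. No lower bound on the noise covariance is needed, because the signs give control in each direction in proportion to the noise in that direction. The proof is in Appendix~\ref{app:balance}.

\subsection{Balanced Replay with a Moving Policy}

Each stage is divided into epochs of $m$ units. The first iterate $\vartheta_t$ of epoch $t$ is its \emph{anchor}. Within the epoch, the policy reacts to the signs, so Lemma~\ref{lem:balance} does not apply directly. We restore its hypothesis by rejection sampling. For a completed unit, define
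\[
\varrho(\theta)=\prod_{k\in\text{unit}}\prod_{j=1}^n
\frac{\pi_\theta(a^{(k,j)}|s^{(k,j)})}{\pi_{\theta_k}(a^{(k,j)}|s^{(k,j)})},
\qquad Y(\theta)=\frac{\varrho(\theta)}{\bar\ell}\sum_{k\in\text{unit}}G_k(\theta).
\]
Let $\bar Y_t(\theta)$ be the average of $Y(\theta)$ over all $m$ units of epoch $t$.

\medskip\noindent\textbf{Algorithm 2: Balanced replay, stage $T$.} Use no replay until a cycle starts at some $k>T$. Set $v_1=0$. For epochs $t=1,2,\dots$, until the stage ends:
\begin{enumerate}
\item \textbf{Selection.} Start a new copy of \textsc{Balance}$(v_t)$ and feed it the vectors $G_k(\vartheta_t)$. Perform update \eqref{eq:update} with $\mathcal U_k=\{k-1,k\}$ if $z_k=1$, and with $\mathcal U_k=\{k\}$ otherwise.
\item \textbf{Rejection.} At the end of each unit, let $\Delta$ be the distance from its first iterate to $\vartheta_t$, and put $b=2nHU_\Theta(\Delta+4HM\eta_T)$. \emph{Keep} the unit with probability $e^{-b}\varrho(\vartheta_t)$. Otherwise \emph{discard} it: return \textsc{Balance}, including its record of the preceding vector, to its state before the unit. The policy updates are not undone.
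\item \textbf{Target.} At the end of the epoch, set $v_2=\bar Y_1(\vartheta_1)$ if $t=1$, and otherwise
\[
v_{t+1}=\bar Y_t(\vartheta_t)+(1-1/m)\big(v_t-\bar Y_t(\vartheta_{t-1})\big).
\]
\end{enumerate}
If a cycle exceeds length $H$, use no replay for the rest of the stage.

\begin{remark}[Cost]
The rule stores $O(d)$ numbers besides the two batches. It evaluates $g$ a constant number of times per sample, at the current policy and at two anchors. Its parameters do not depend on $d$ or $K$. The products $\varrho$ and the targets $v_t$ affect the policy only through the signs $z_k$.
\end{remark}

\section{Finite-Time Convergence Analysis}\label{sec:rate}

\begin{theorem}[Convergence of Balanced Replay]\label{thm:upper}
Algorithm 2 is an online rule with $\mathcal U_k\subseteq\{k-1,k\}$. For every problem in $\mathcal M_d$ and every $K\ge3$, it satisfies
\[
\Err_K\le C(\log K)^C\Big(\frac1{\eta K}+\min\{\eta,d\eta^2\}\Big).
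\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For fixed $d$, the theorem replaces the term $K^{-r}$ in \eqref{eq:source} by $K^{-2r}$. Together with Theorem~\ref{thm:lower}, it answers the question in the introduction.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Let $\Err_K^\star$ be the infimum over online rules of $\sup_{\mathcal M_d}\Err_K$. The following statements hold for $\Err_K^\star$, and also for the infimum over arbitrary rules.
\begin{enumerate}
\item[(i)] If $2\le B\le1/\eta\le K$, then $\Err_K^\star=\widetilde\Theta\big(1/(\eta K)+\min\{\eta,d\eta^2\}\big)$.
\item[(ii)] Let $B_\star=\min\{K^{1/2},(dK)^{1/3}\}$ and $2\le B\le B_\star$. For every $\eta_1$,
\[
\Err_K^\star\ge c\,B_\star/K=c\min\{K^{-1/2},\,d^{1/3}K^{-2/3}\}.
\]
This is attained up to logarithms with $B=2$, $r=1/3$ and $\eta_1=K^{1/3}/B_\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
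For (i), use $\psi_d(B+1/\eta)\ge\psi_d(1/\eta)/4$. For (ii), note that $\psi_d(B_\star)=B_\star/K$. If $1/\eta\ge B_\star$, then $1/(\eta K)\ge B_\star/K$. Otherwise $\psi_d(B+1/\eta)\ge\psi_d(B_\star)/4$. The stated schedule has $\eta=1/B_\star$.
\end{proof}

\section{Conclusion}

For every buffer for which \eqref{eq:source} gives convergence, we have found the best worst-case rate that a selection rule can deliver. If $d\ge\sqrt K$, no rule improves on the order $K^{-1/2}$. In lower dimension, a rule that reacts to the realized noise reaches $d^{1/3}K^{-2/3}$, and further buffer space or knowledge of the model improves this by at most logarithmic factors.

The results have limits. For $B\gg1/\eta$, Theorem~\ref{thm:lower} holds but we have no matching upper bound. We assume exact advantages, and have not optimized the logarithms or the dependence on $\gamma$ and $n$. Algorithm 2 is designed to show that the lower bound is attained, and we have not tested it empirically.

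\appendix

\section{Proofs of the Lower Bounds}

\subsection{A Family of Instances}

The state space is finite and the initial state is $0$. The actions are $a=\pm1$, and the reward is $a$. The next state has a fixed law $\nu$, whatever the current state and action. Let
\[
\pi_\theta(a|s)=\frac{1+a\,u_s(\theta)}2,\qquad|u_s|\le\tfrac12,\quad\|\nabla u_s\|\le\tfrac14,\quad\|\nabla^2u_s\|\le\tfrac14.
\]
The score has norm at most $1/2$ and is $3/4$-Lipschitz, so A.1 holds. We have $J=(1-\gamma)u_0+\gamma\sum_s\nu(s)u_s$ and $A^{\pi_\theta}(s,a)=a-u_s(\theta)$. Hence $g=\frac{1-au_s}{1+au_s}\nabla u_s$.

Since $f_{i,k}$ lies between $1$ and the unclipped ratio, $f_{i,k}\,g(s,a|\theta_k)=\lambda\nabla u_s(\theta_k)$ for a scalar $\lambda$ between $\frac{1-au_s(\theta_k)}{1+au_s(\theta_k)}$ and $\frac{1-au_s(\theta_k)}{1+au_s(\theta_i)}$. In particular,
\begin{equation}\label{eq:lambda}
\tfrac13\le\lambda\le3,\qquad|\lambda-1|\le4\big(|u_s(\theta_k)|+|u_s(\theta_i)|\big).
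\end{equation}

\emph{Slope instance.} Let $u_s(\theta)=\frac14\sin(\epsilon\theta^{(1)})$ for all $s$, where $\epsilon^2=\min\{1,(1-r)/(\eta K)\}$. We have $\sum_{k\le K}\eta_k\le\eta K/(1-r)$, so \eqref{eq:lambda} gives $|\epsilon\theta_k^{(1)}|\le3/4$ for $k\le K$. Every rule therefore satisfies
\begin{equation}\label{eq:slope}
\Err_K\ge\tfrac1{16}\epsilon^2\cos^2(3/4)\ge c\min\{1,1/(\eta K)\}.
\end{equation}

\emph{Quadratic instances.} Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Given vectors $\xi_s$ with $\|\xi_s\|\le1$ and $\xi_0=0$, let
\[
u_s(\theta)=\kappa\,\chi(\|\theta\|^2)\big(\ip{\xi_s}\theta-\tfrac12\|\theta\|^2\big).
\]
The required bounds on $u_s$ hold in all dimensions for a small absolute constant $\kappa\le1/3$. On the unit ball, $\nabla u_s=\kappa(\xi_s-\theta)$. By \eqref{eq:lambda}, every update with $k\le K$ has the form
\begin{equation}\label{eq:convex}
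\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k\bar\xi_k,\qquad\kappa\eta/3\le\alpha_k\le1,
\end{equation}
where $\bar\xi_k$ is a convex combination of the vectors $\xi_s$ of buffered states. By induction, the iterates stay in the unit ball.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $m=\lceil3/(\kappa\eta)\rceil$. If $K<2m$, then \eqref{eq:slope} gives a constant lower bound. Suppose $K\ge2m$, and put
\[
N=n(B+m),\qquad p=\min\{d,2N\},\qquad q=\gamma/(2N).
\]
Use the quadratic instance with states $0,\dots,p$. For $j\ge1$, let $\xi_j$ be the $j$-th basis vector and let $\nu(j)=1/(2N)$. State $0$ gets the remaining mass. On the unit ball, $\partial_jJ=\kappa(q-\theta^{(j)})$ for $1\le j\le p$.

Fix $k\le K-m$. The updates $k,\dots,k+m-1$ have access to at most $N$ samples, and each sample has state $j$ with probability at most $q$. So state $j$ is absent from all of them with probability at least $1/2$. On that event, \eqref{eq:convex} gives $\theta_{k+m}^{(j)}=\beta\theta_k^{(j)}$ for some $0\le\beta\le e^{-1}$, whatever the weights and actions. Then
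\[
\big(q-\theta_{k+m}^{(j)}\big)-\beta\big(q-\theta_k^{(j)}\big)=(1-\beta)q\ge q/2.
\]
By Cauchy--Schwarz, $(q-\theta_k^{(j)})^2+(q-\theta_{k+m}^{(j)})^2\ge q^2/5$. Summing over $j$,
\[
\E\|\nabla J(\theta_k)\|^2+\E\|\nabla J(\theta_{k+m})\|^2\ge\kappa^2pq^2/10.
\]
Summing over $k\le K-m$ gives
\[
\Err_K\ge\frac{\kappa^2pq^2}{40}=\frac{\kappa^2\gamma^2}{40}\psi_d(2N)\ge c\,\psi_d(B+1/\eta).
\]
Choose whichever of this instance and the slope instance gives the larger bound. This proves the theorem.

If $d\ge2N$, at least half of the $p=2N$ rare states are absent from any $N$ samples. The same argument then proves Remark~\ref{rem:retention}. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Let $m=\lceil1/\eta\rceil\ge B$. By \eqref{eq:slope}, it suffices to prove $\Err_K\ge c/m$ when $K\ge8m$. Use the quadratic instance in which $\nu$ is uniform on two states whose vectors are plus and minus the first basis vector. Only the first coordinate moves, so we treat $\theta$ and $\xi$ as scalars. Then $J'(\theta)=-\kappa\theta$. The values $\xi_{i,j}$ of the samples with $i\ge2$ are independent, with mean $0$ and variance $\gamma$.

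Let $\sigma_i^2=\E\theta_i^2$. Fix $K/2\le k\le K-m$, and put
\[
W_{i,j}=\sum_{l=k}^{k+m-1}\eta_lw_{l,i,j},\qquad\Sigma_k=\sum_{i=k-m}^{k+m}\sigma_i^2.
\]
The vector $W$ is nonrandom. It has at most $2nm$ nonzero entries, all with $i\ge2$, and their sum is at least $1$. So $\|W\|\ge(2nm)^{-1/2}$.

By \eqref{eq:lambda}, a sample of batch $i$ used at iteration $l$ satisfies $|\lambda(\xi_{i,j}-\theta_l)-\xi_{i,j}|\le C(|\theta_l|+|\theta_i|)$. Sum the $m$ updates and take $L^2$ norms. Since $\eta_l\le2\eta\le4/m$, Cauchy--Schwarz gives
\begin{align*}
\kappa\sqrt\gamma\,\|W\|
&\le\sigma_k+\sigma_{k+m}+C\sum_{l=k}^{k+m-1}\eta_l\sigma_l+C\sum_{i,j}W_{i,j}\sigma_i\\
&\le\sigma_k+\sigma_{k+m}+C\|W\|\sqrt{\Sigma_k}.
\end{align*}
Either $\Sigma_k\ge c$, or $\sigma_k+\sigma_{k+m}\ge c\|W\|$. In both cases $\sigma_k^2+\sigma_{k+m}^2+\Sigma_k/m\ge c/m$. Sum this over the at least $K/4$ values of $k$. Each $\sigma_i^2$ receives total coefficient at most $5$, so $\Err_K\ge c/m$. \qed

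\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Write $\mu=F(\theta)$. For unit $j$, let $X_j=\sum_k(G_k-\mu)$, and let $A_j=\sum_k'D_kD_k^\top$. The sums run over the unit, and the prime omits its first batch. The pairs $(X_j,A_j)$ are independent and identically distributed, and
\[
\E X_j=0,\qquad\|X_j\|\le4HM,\qquad\|D_k\|\le M/2,\qquad\|A_j\|\le HM^2.
\]
Put $\Gamma=64H^5$. Since $\log T\le CH$, we can choose $C_1$ so that
\begin{equation}\label{eq:Lambda}
\Lambda\ge HM^2,\qquad e^{-\sqrt{\Lambda/\Gamma}/(4M)}\le T^{-3},\qquad e^{-\Lambda/(2M^2)}\le T^{-3}.
\end{equation}
At the end of each unit, $\sum_k(y_k-v)=S+R+\sum_kD_k$, with sums over all batches so far. The last sum telescopes. Hence, after $j\le m$ units,
\begin{equation}\label{eq:split}
\|V_j\|\le\|S\|+\|R\|+M/2+2Hm\|v-\mu\|.
\end{equation}

\emph{Step 1: the control dominates the noise.} We claim that, for every $w\in\mathbb R^d$,
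\begin{equation}\label{eq:dominate}
\E\ip w{X_1}^2\le\Gamma\,\E[w^\top A_1w].
\end{equation}
Let $I$ and $I'$ be the two cycles of the unit. Then $X_1=X_I+X_{I'}$, where $X_I=\sum_{k\in I}(G_k-\mu)$. The two terms are independent, identically distributed and centered. Moreover,
\[
\E\Big[\sum_{k\in I}\sum_{k'\in I'}(G_k-G_{k'})\,\Big|\,\text{cycle }I\Big]=\E|I'|\cdot X_I,\qquad\E|I'|\ge1.
\]
The double sum has at most $H^2$ terms. By telescoping and Cauchy--Schwarz, each satisfies $\ip w{G_k-G_{k'}}^2\le32H\,w^\top A_1w$. Jensen's inequality gives $\E\ip w{X_I}^2\le32H^5\E[w^\top A_1w]$, which proves \eqref{eq:dominate}.

\emph{Step 2: a linear recursion.} Define $S'_0=0$ and $S'_j=(\mathrm{Id}-A_j/\Lambda)S'_{j-1}+X_j$. Fix $j$ and a unit vector $w$. Set $w_j=w$ and, going backward, $w_{i-1}=(\mathrm{Id}-A_i/\Lambda)w_i$. The vector $w_i$ depends only on units $i+1,\dots,j$. Since $0\preceq A_i\preceq\Lambda\,\mathrm{Id}$, we have $\|w_i\|^2-\|w_{i-1}\|^2\ge w_i^\top A_iw_i/\Lambda$. Therefore
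\begin{equation}\label{eq:backward}
\ip w{S'_j}=\sum_{i\le j}\ip{w_i}{X_i},\qquad\|w_i\|\le1,\qquad\sum_{i\le j}w_i^\top A_iw_i\le\Lambda.
\end{equation}
Let $\alpha_i=\ip{w_i}{X_i}/(4\sqrt{\Gamma\Lambda})$ and $\beta_i=w_i^\top A_iw_i/(4\Lambda)$. Then $|\alpha_i|\le1$ and $0\le\beta_i\le1/4$. Let $\E_i$ denote expectation over unit $i$ alone. We have $\E_i\alpha_i=0$, and $\E_i\alpha_i^2\le\E_i\beta_i/4$ by \eqref{eq:dominate}. Using $e^x\le1+x+x^2$ for $x\le1$,
\[
\E_ie^{\alpha_i-\beta_i}\le1+\E_i[-\beta_i+2\alpha_i^2+2\beta_i^2]\le1.
\]
Integrate out units $1,2,\dots,j$ in this order, and use $\sum_i\beta_i\le1/4$. The result is
\begin{equation}\label{eq:mgf}
\E\exp\big(\ip w{S'_j}/(4\sqrt{\Gamma\Lambda})\big)\le e^{1/4}.
\end{equation}
Applying this to both signs of each basis vector gives $\E\|S'_j\|^2\le16\Gamma\Lambda d$.

Expanding the square and using $A_j^2\preceq\Lambda A_j$ also gives
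\[
\|S'_j\|^2\le\|S'_{j-1}\|^2+2\ip{S'_{j-1}}{X_j}+2\|X_j\|^2.
\]
The middle term has mean zero. Hence $\E\|S'_j\|^2\lesssim\min\{d,m\}$ for $j\le m$.

\emph{Step 3: clipping and an inexact target.} The value $S_j$ of $S$ after $j$ units satisfies
\[
S_j=\Psi_j(S_{j-1})+X_j+\ell_j(\mu-v),\qquad
\Psi_j(x)=x-\sum\nolimits_k'\clip(\ip x{D_k}/\Lambda)D_k,
\]
where $\ell_j\le2H$ is the length of unit $j$. For any $x,x'$, there are $c_k\in[0,1]$ such that $\Psi_j(x)-\Psi_j(x')=(\mathrm{Id}-\sum_k'c_kD_kD_k^\top/\Lambda)(x-x')$. So $\Psi_j$ is $1$-Lipschitz, and $\Psi_j(0)=0$. Let $S^0_j$ solve the same recursion with $v=\mu$. Then
\[
\|S_j-S^0_j\|\le2Hm\|v-\mu\|,\qquad\|S^0_j\|\le4HMm.
\]
The sequences $S^0$ and $S'$ agree unless $|\ip{S'_{j-1}}{D_k}|>\Lambda/2$ for a non-initial batch $k$ of some unit $j\le m$. Condition on unit $j$. It determines these $D_k$ and is independent of $S'_{j-1}$. By \eqref{eq:mgf}, \eqref{eq:Lambda} and a union bound, the exceptional event has probability at most $6HmT^{-3}$. Since $m\le T$,
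\begin{equation}\label{eq:S}
\E\|S_j\|^2\lesssim\min\{d,m\}+m^2\|v-\mu\|^2.
\end{equation}

\emph{Step 4: rounding.} Condition on all $m$ units. This fixes every $D_k$ and $p_k$, because $S$ does not depend on the signs. The variables $\zeta_k=z_k-p_k-q_k$ are martingale differences, each conditionally confined to an interval of length $2$. Define $R'_0=0$ and
\[
R'_k=(\mathrm{Id}-D_kD_k^\top/\Lambda)R'_{k-1}+\zeta_kD_k.
\]
As in \eqref{eq:backward}, every unit vector $w$ has $\ip w{R'_k}=\sum_{i\le k}\zeta_i\ip{w_i}{D_i}$. Now the $w_i$ are nonrandom, and $\sum_i\ip{w_i}{D_i}^2\le\Lambda$. Thus $\E\|R'_k\|^2\le d\Lambda$. The recursion itself gives $\E\|R'_k\|^2\le\sum_{i\le k}\|D_i\|^2\lesssim m$.

The sequences $R$ and $R'$ agree unless $|\ip{R'_{k-1}}{D_k}|>\Lambda/2$ for some $k$. By the Azuma--Hoeffding inequality, this has probability at most $4Hme^{-\Lambda/(2M^2)}\le4HmT^{-3}$. We always have $\|R\|\le2HMm$. Hence $\E\|R\|^2\lesssim\min\{d,m\}$ after each of the first $m$ units. Combining this with \eqref{eq:split} and \eqref{eq:S} proves the lemma. \qed

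\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Reduction to a Frozen Policy}

Fix a stage with $1\le m\le T$, and condition on its past. For the analysis, let the stage run for exactly $\tau=\lceil T/(2m)\rceil$ epochs, with step size $\eta_{2T}$ after iteration $2T$. Each epoch has at least $2m$ iterations, so this covers $[T,2T)$ and leaves the iterates there unchanged. Throughout the extended stage,
\begin{equation}\label{eq:steps}
\eta_T/2\le\eta_k\le\eta_T,\qquad0\le\eta_k-\eta_{k+1}\le\eta_T/T.
\end{equation}

The initial wait and the $2m\tau\le3T$ cycles all have length at most $H$, except with probability at most $(3T+1)\gamma^H\le1/T$. The exceptional event contributes at most $M^2$ to $\sum_{T\le k<2T}\E\|\nabla J(\theta_k)\|^2$. From now on we condition on its complement. The lengths are then independent truncated geometric variables, and the other sources of randomness are unchanged.

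\begin{lemma}\label{lem:reduction}
If $C_0$ is large enough, the following statements hold.
\begin{enumerate}
\item[(i)] Every step has $\|\theta_{k+1}-\theta_k\|\le2M\eta_T$, and $|f_{k-1,k}-1|\lesssim\eta_T$ for $k>T$.
\item[(ii)] For every $\theta$, $\|F(\theta)-\nabla J(\theta)\|\lesssim1/T$.
\item[(iii)] Given the history before a unit, $Y(\theta)$ has mean $F(\theta)$ for every $\theta$ determined by that history.
\item[(iv)] Given that history, the unit is discarded with probability $1-e^{-b}\le b$. Given the start of epoch $t$, its kept units and their signs form an initial segment of a run of \textsc{Balance}$(v_t)$ on independent units with law $Q_{\vartheta_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Iteration $T$ uses no replay. Suppose that the step from $\theta_{k-1}$ to $\theta_k$ has length at most $2M\eta_T$. The logarithm of the likelihood ratio is then at most $2MU_\Theta\eta_T$ in absolute value. Since $\eta_T\le H^{-C_0}$, this is at most $\log2$. Both claims follow by induction.

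(ii) Without truncation, the renewal-reward theorem and the ergodic theorem show that $\sum_{k\in\text{cycle}}(G_k(\theta)-\nabla J(\theta))$ has mean zero under $\pi_\theta$. Cycles longer than $H$ contribute at most $2M\gamma^H(H+1/(1-\gamma))$ to this mean in norm. The remaining cycles have probability at least $3/4$ and length at least $1$. The claim follows from $\gamma^H\le(2T)^{-2}$.

(iii) The conditional density of the unit and its signs is a product of factors for lengths, restart coins, transitions, actions and signs. The iterates $\theta_k$ enter only the action factors, because \textsc{Balance} evaluates $g$ at the anchor. Multiplication by $\varrho(\theta)$ replaces each $\pi_{\theta_k}$ by $\pi_\theta$. Under the resulting law, the unit has distribution $Q_\theta$ and the signs are drawn by \textsc{Balance}. This proves (iii), and shows that $\varrho(\theta)$ has conditional mean $1$.

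(iv) By (i), $|\log\varrho(\vartheta_t)|\le b$, so $e^{-b}\varrho(\vartheta_t)$ is a probability. The number $b$ is determined before the unit starts. By the change of measure in (iii), the unit is kept with conditional probability $e^{-b}$. Given that it is kept, it has law $Q_{\vartheta_t}$, with signs drawn by \textsc{Balance} from its current state. Discarded units leave that state unchanged. After the epoch, continue \textsc{Balance} on independent auxiliary units with law $Q_{\vartheta_t}$. Each successive kept or auxiliary unit then has the required conditional law, whenever it occurs.
\end{proof}

\subsection{Error within an Epoch}

Fix epoch $t$, and let $\E_t$ denote expectation given its start. Write $g_t=\nabla J(\vartheta_t)$, and let $\eta'$ be the first step size of the epoch. Let $N_j$ be the number of iterations in its first $j$ units, and let $\theta^{[j]}$ be the iterate after them. Define $\delta_j$ and $a_t$ by
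\begin{equation}\label{eq:delta}
\theta^{[j]}-\vartheta_t=\eta'(N_jg_t+\delta_j),\qquad a_t=m^{-2}\max_{j\le m}\E_t\|\delta_j\|^2.
\end{equation}

\begin{lemma}\label{lem:epoch}
If $C_0$ is large enough, then
$a_t\lesssim\psi_d(m)+(m/T)^2+\|v_t-F(\vartheta_t)\|^2+h^2\|g_t\|^2$.
\end{lemma}

\begin{proof}
Let $\widehat G_k$ be the actual update direction, so that $\delta_j=\sum_k((\eta_k/\eta')\widehat G_k-g_t)$. Let $I_j$ be the number of discarded units among the first $j$. Put $\Delta_i=\|\theta^{[i-1]}-\vartheta_t\|$ and $\Omega=\sum_{i\le m}(\Delta_i+\eta_T)$. We compare $\delta_j$ with the sums $V_j$ of the run in Lemma~\ref{lem:reduction}(iv).

First, replace $\eta_k/\eta'$ by $1$ and $g_t$ by $F(\vartheta_t)$. By \eqref{eq:steps} and Lemma~\ref{lem:reduction}(i)--(ii), this changes $\delta_j$ by $\lesssim m^2/T$.

Next, call an iteration exceptional if it lies in a discarded unit, directly follows such a unit, or starts the epoch. There are $\lesssim1+I_j$ of them, and each contributes a bounded vector. For any other iteration $k$ in unit $i$, the vectors $\widehat G_k$ and $y_k$ average the same batches. Then \eqref{eq:regular} and Lemma~\ref{lem:reduction}(i) give $\|\widehat G_k-y_k\|\lesssim\Delta_i+\eta_T$.

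Finally, the sum of $y_k-F(\vartheta_t)$ over the kept units is $V_{j-I_j}$, and $\|V_{j-I_j}-V_j\|\le4HMI_j$. Altogether,
\[
\|\delta_j\|\lesssim\|V_j\|+\Omega+I_m+1+m^2/T.
\]

Let $P$ be the sum of the conditional probabilities of discarding the $m$ units. Lemma~\ref{lem:reduction}(iv) gives $P\lesssim\Omega$. The difference $I_m-P$ is a sum of martingale differences with second moment at most $\E_tP$. So
\[
\E_tI_m^2\le2\E_tP^2+2\E_tP\lesssim1+\E_t\Omega^2.
\]
By \eqref{eq:delta}, $\Delta_i\le2Hh\|g_t\|+\eta_T\|\delta_{i-1}\|$. Hence $\E_t\Omega^2\lesssim1+m^2h^2(\|g_t\|^2+a_t)$. Applying Lemma~\ref{lem:balance} and $m^{-2}\le\psi_d(m)$, we get
\[
a_t\lesssim\psi_d(m)+(m/T)^2+\|v_t-F(\vartheta_t)\|^2+h^2\|g_t\|^2+h^2a_t.
\]
The quantity $a_t$ is finite, and the hidden factor does not depend on $C_0$. Since $h\le H^{-C_0}$, the last term can be absorbed into the left side.
\end{proof}

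\subsection{Error of the Target}

\begin{lemma}\label{lem:target}
If $C_0$ is large enough, then
\[
\sum_{t\le\tau}\E\|v_t-F(\vartheta_t)\|^2\lesssim1+\frac\tau{m^2}+\sum_{t\le\tau}\E\|\vartheta_{t+1}-\vartheta_t\|^2.
\]
\end{lemma}

\begin{proof}
The path over two consecutive epochs has length at most $8HMh$. For a unit of epoch $t$ and any $\theta$ on the segment $[\vartheta_{t-1},\vartheta_t]$, with $\vartheta_0=\vartheta_1$, it follows that $|\log\varrho(\theta)|\le16nH^2MU_\Theta h\le1$. By A.1 and \eqref{eq:regular}, the norm and the Lipschitz constant of $Y$ on this segment are $\lesssim1$. The same holds for its conditional mean $F$.

Put $e_t=v_{t+1}-F(\vartheta_t)$. Lemma~\ref{lem:reduction}(iii) gives $\E\|e_1\|^2\lesssim1/m$. For $t\ge2$, the vector $e_t-(1-1/m)e_{t-1}$ is the average of $m$ martingale differences, namely the centered versions of $Y(\vartheta_t)-(1-1/m)Y(\vartheta_{t-1})$. Each has norm $\lesssim\|\vartheta_t-\vartheta_{t-1}\|+1/m$. Thus
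\[
\E\|e_t\|^2\le\Big(1-\frac1m\Big)\E\|e_{t-1}\|^2+\frac{H^C}m\Big(\E\|\vartheta_t-\vartheta_{t-1}\|^2+\frac1{m^2}\Big).
\]
Summing over $t$ and multiplying by $m$ gives the claimed bound for $\sum_t\E\|e_t\|^2$. To finish, use $\|v_1-F(\vartheta_1)\|\le M$ and $\|v_t-F(\vartheta_t)\|\lesssim\|e_{t-1}\|+\|\vartheta_t-\vartheta_{t-1}\|$ for $t\ge2$.
\end{proof}

\subsection{Completion of the Proof}

Let $\mathsf G=\sum_{t\le\tau}\E\|g_t\|^2$ and $\mathsf A=\sum_{t\le\tau}\E a_t$. By \eqref{eq:delta},
\[
\vartheta_{t+1}=\vartheta_t+s\,(g_t+\delta_m/N_m),\qquad s=\eta'N_m\in[h,2Hh].
\]
For large $C_0$ we have $sL\le1$, and smoothness gives
\[
J(\vartheta_{t+1})-J(\vartheta_t)\ge\frac s2\big(\|g_t\|^2-\|\delta_m/N_m\|^2\big)
\ge\frac h2\|g_t\|^2-\frac{Hh}{m^2}\|\delta_m\|^2.
\]
Since $J$ is bounded, $\mathsf G\lesssim1/h+\mathsf A$. We also have $\sum_t\E\|\vartheta_{t+1}-\vartheta_t\|^2\lesssim h^2(\mathsf G+\mathsf A)$ and $\tau(m/T)^2\le2$. Lemmas~\ref{lem:epoch} and~\ref{lem:target} therefore give
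\[
\mathsf A\lesssim1+\tau\psi_d(m)+h^2(\mathsf G+\mathsf A)\lesssim1+\tau\psi_d(m)+h^2\mathsf A.
\]
For large $C_0$ the last term is absorbed, so $\mathsf G+\mathsf A\lesssim1/h+\tau\psi_d(m)$.

An iterate in unit $i$ of epoch $t$ satisfies $\|\nabla J(\theta_k)\|\lesssim\|g_t\|+\eta_T\|\delta_{i-1}\|+\eta_T$, and $\eta_T\le1/m$. Add the initial wait and the exceptional event, and use $m/h=1/\eta_T$ and $m\tau\le2T$. Without conditioning, we obtain
\[
\sum_{T\le k<2T}\E\|\nabla J(\theta_k)\|^2
\lesssim1+m\Big(\mathsf G+\mathsf A+\frac\tau{m^2}\Big)\lesssim\frac1{\eta_T}+T\psi_d(m).
\]
Now fix $C_0$, and allow $C$ to depend on it. Since $m\ge H^{-C_0}/(2\eta_T)$,
\begin{equation}\label{eq:stage}
\sum_{T\le k<2T}\E\|\nabla J(\theta_k)\|^2\le H^C\Big(\frac1{\eta_T}+T\min\{\eta_T,d\eta_T^2\}\Big).
\end{equation}
The stages without replay also satisfy \eqref{eq:stage}. Its left side is at most $M^2T$, while $m=0$ implies $\eta_T>H^{-C_0}$ and $m>T$ implies $T<1/\eta_T$.

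It remains to sum \eqref{eq:stage} over the $O(\log K)$ stages with $T\le K$. In each, $H\le C\log K$ and $1/\eta_T\le1/\eta$. If $r\le1/2$, then $T\min\{\eta_T,d\eta_T^2\}$ is nondecreasing in $T$, so it is at most $K\min\{\eta,d\eta^2\}$. If $r>1/2$, it is at most $\eta_1K^{1-r}\le1/\eta$. Dividing by $K$ proves the theorem. \qed

\end{document}
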